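# Positional Determinacy of Stochastic Games with Perfect Information: One Random Position Suffices for Tame Prefix-Independent Payoffs, No Fixed Number Suffices in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite two-person zero-sum stochastic games with perfect information, or BWR-games. Moves carry finite, possibly empty, words, and the payoff is a bounded, Borel, prefix-independent function of the infinite word produced by the play. Such a payoff is *positional* if every game has a saddle point in uniformly optimal pure stationary strategies. Gimbert and Zielonka showed that games with one player are enough to test this property. We determine how many random positions are needed.

Call a payoff *tame* if its value on $(u^nv)^\omega$ tends to its value on $u^\omega$, and its value on an i.i.d. product of two words is continuous in their positive probabilities. We show that a tame payoff is positional as soon as optimal pure stationary strategies exist in the one-player games with at most one random position, a biased coin. Under the first condition alone, the same test gives saddle points for almost all transition probabilities. Games without random positions do not suffice, even for tame payoffs. Without tameness no fixed number suffices: for every $k$ there is an objective over the rewards $-1,0,1$ for which all games with at most $k$ random positions have such a saddle point, while a one-player game with $k+1$ has none.

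## 1 Introduction

### 1.1 Basic concepts

A *BWR-game* is played on a finite digraph $G=(V,E)$ without terminal vertices. Loops and multiple arcs are allowed. The positions are partitioned as $V=V_W\cup V_B\cup V_R$. White, the maximizer, picks the next arc at the positions of $V_W$, and Black, the minimizer, picks it at those of $V_B$. At a position of $V_R$, an outgoing arc $e$ is drawn with a given probability $p(e)>0$. Strategies may use the history and may randomize.

Each arc is labelled by a word over a finite set $C$ of *colors*. A label may be empty, but every cycle must have a nonempty label. Empty labels express the usual convention for Markov decision processes, where an action has a reward and the chance move that follows it has none. Our positive results use this convention.

A play spells an infinite word, and Black pays White the expected value of $f$ on this word. Throughout, the *payoff* $f:C^\omega\to\mathbb R$ is bounded, Borel and *prefix-independent*: deleting a finite prefix does not change its value. An *objective* is a subset of $C^\omega$ whose indicator is such a payoff.

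A game is *solvable* if it has a pair of pure stationary strategies that is a saddle point for every initial position. The payoff is *$k$-positional* if all games with $|V_R|\le k$ are solvable, and *positional* if all games are.

The mean payoff is positional [Gil57, LL69]. This fact underlies the algorithms for BWR-games, in which the number of random positions has been a central parameter. Gimbert and Horn [GH08] introduced it for simple stochastic games. Boros, Elbassioni, Gurvich and Makino [BEGM15] solved mean payoff games in pseudo-polynomial time when it is fixed. Their bounds were improved in [AGKS22], and a strongly polynomial algorithm for this case is given in [LXF26].

For other payoffs one must first ask whether pure stationary optimal strategies exist. Sufficient conditions are given in [Gim07, GK14]. The main general tool is the *lift* of Gimbert and Zielonka [GZ05, GZ16]: if all one-player games are solvable, so are all two-player games. See [BORV21, BL26] for extensions and variants.

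This lift removes one player but leaves nature intact, so all Markov decision processes must still be examined. Nature cannot simply be dropped, as the examples in [BORV21] show for objectives that depend on prefixes. The structural results on prefix-independent objectives in [CN06, Koz22] concern deterministic games. The payoffs of [Koz21] are continuous in the product topology, which for a prefix-independent payoff means constant. We are not aware of an earlier lift in the number of random positions for prefix-independent payoffs.

### 1.2 Main results

For $u,v\in C^+$ and $0<t<1$, the *coin* $[t;u,v]$ is the source that repeatedly and independently emits $u$ with probability $t$, and $v$ otherwise. The payoff is almost surely (a.s.) constant on its output, and we denote this constant by $f[t;u,v]$. We also write $f(u)$ for $f(u^\omega)$. The payoff is *tame* if, for all $u,v\in C^+$,

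- **(T1)** $f(u^nv)\to f(u)$ as $n\to\infty$;
- **(T2)** $f[t;u,v]$ is a continuous function of $t\in(0,1)$.

The mean payoff is tame, and so is the long-run ratio of a reward to a positive cost. The parity objective violates (T1).

We say that $f$ passes the *one-coin test* if all one-player games of the following kind are solvable, for either player: there is at most one random position, and it has two outgoing arcs.

**Theorem 1.** *Let $f$ pass the one-coin test.*

1. *If $f$ satisfies (T1), then for every labelled digraph and every partition of its positions, the game is solvable for Lebesgue-almost all transition probabilities.*
2. *If $f$ is tame, then $f$ is positional.*

No hypothesis of this theorem mentions a game or a Markov chain with two random positions. Its conclusion holds for the payoff $f$ itself, against arbitrary strategies, and with any number of random positions. The proof also shows that coins determine all values.

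**Corollary 1.** *Two tame payoffs that pass the one-coin test and agree on all coins give the same values in every BWR-game.*

For general payoffs the answer is the opposite one.

**Theorem 2.** *For every $k\ge0$ there is an objective over $C=\{-1,0,1\}$ that satisfies (T2) and is $k$-positional, but is not $(k+1)$-positional. The failure occurs in a one-player game, for every choice of its transition probabilities.*

Thus (T1) cannot be dropped from Theorem 1. The remaining features of that theorem are also necessary.

**Theorem 3.**

1. *There is a tame $0$-positional payoff for which a one-player game with one coin is not solvable, for a whole interval of probabilities.*
2. *There is an objective that satisfies (T1) and is $1$-positional, but is not $2$-positional.*

### 1.3 Main ideas of the proof

A single random position forgets where the play came from, so it cannot imitate several random positions exactly. We let the player choose a long word *after* seeing the coin, and we show that the advantage he gains can be made negligible. In more detail, fix a threshold $\theta$ for the payoff.

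1. The deterministic games and (T1) produce local rewards $r$ on the colors, such that $f(w)>\theta$ exactly when $r(w)>0$. This is a version of Hölder's argument for Archimedean ordered groups.
2. A potential transformation turns the accumulated reward of any one-player game into an exponential sub- or supermartingale.
3. We cut the play into blocks, each ending when its reward has moved by about $L$. Up to constant factors, the martingales bound the probability of the rare direction by $e^{-\beta L}$. The play can then be reproduced with a single coin of about that bias.
4. Comparing two such coins shows that all games are governed by one critical exponent $\beta$, except for ties. Ties are rare, and under (T2) they occur at no more than one threshold for each Markov chain.

The exponent attached to a random walk in step 3 is the adjustment coefficient of ruin theory, which also underlies the riskiness index of Aumann and Serrano [AS08]. The associated growth rates are the risk-sensitive means of Howard and Matheson [HM72].

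## 2 Preliminaries

### 2.1 Markov chains and arenas

An *arena* is a one-player game whose owner is left unspecified. Its non-random positions are called *controlled*. A *run* of an arena is a random infinite walk from a fixed position such that, at a random position, the next arc has conditional distribution $p$ given the walk so far. The laws of runs are exactly the laws of plays under the strategies of the owner.

A *chain* is a strongly connected arena in which each controlled position has one outgoing arc. On a chain $M$ the payoff is a.s. equal to a constant $f(M)$. Indeed, by prefix-independence the expected payoff is a harmonic function of the initial position, hence constant, and Lévy's zero-one law applies.

A *class* of a game is a recurrent class of the Markov chain obtained by fixing pure stationary strategies. Each class is a chain, and there are finitely many of them.

An *end component* of an arena is a strongly connected subgraph that has at least one arc and contains all arcs leaving its random positions. We use the following standard facts; see [dA97].

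- **(E1)** The arcs that a run uses infinitely often a.s. form an end component. The maximal end components are disjoint.
- **(E2)** Every end component has a class, and its classes are classes of the arena.
- **(E3)** In a strongly connected arena, let $Z$ be a strongly connected subgraph with at most one arc leaving each controlled position. Then $Z$ is contained in a class. In particular, so is every simple cycle.

For (E3), keep the arcs of $Z$ and direct the other controlled positions along shortest paths to $Z$.

### 2.2 Solvability and bracketing

We call an arena *bracketed* if every run satisfies
$$\min_M f(M)\le f\le\max_M f(M)\quad\text{a.s.},$$
where $M$ ranges over its classes.

**Lemma 1.** *(i) An arena that is solvable for both owners is bracketed. (ii) If all end components of an arena are bracketed, then it is solvable for both owners.*

**Proof.** (i) Let Black be the owner and let $m=\min_M f(M)$. A pure stationary strategy yields an average of class values. Hence every strategy yields at least $m$ from every position. By prefix-independence, the conditional expectation of $f$ given the first $n$ moves of a run is at least $m$. Letting $n\to\infty$ gives $f\ge m$ a.s. The upper bound is symmetric.

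(ii) Again let Black be the owner. In each maximal end component $K_i$ choose a class $M_i$ of least value $m_i$. On the event that a run stays in $K_i$ from step $n$ on, its tail coincides with a run of $K_i$. Hence $f\ge m_i$ a.s. on the event that the run settles in $K_i$.

Give the arcs of $M_i$ the reward $m_i$, and give all other arcs a reward larger than $\sup f$. Let $\tau$ be a uniformly optimal pure stationary strategy for the resulting mean payoff problem, and let $\mu$ be its value vector. We have $\mu\le m_i$ on $K_i$, since Black can reach $M_i$ and stay there. Therefore every recurrent class of $\tau$ is one of the $M_i$, and $\tau$ gives $\mathbb E f=\mu$.

For any run $v_0,v_1,\dots$, the sequence $\mu(v_n)$ is a submartingale. Its terms are eventually at most $m_i$, where $K_i$ is the component in which the run settles. Thus $\mathbb Ef\ge\mu(v_0)$, and $\tau$ is optimal. ∎

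The next lemma is the lift of [GZ16]. We include its proof because we need it relative to a family of chains.

**Lemma 2.** *Let $\mathfrak M$ be a family of chains such that every strongly connected arena with all classes in $\mathfrak M$ is bracketed. Then every BWR-game with all classes in $\mathfrak M$ is solvable.*

**Proof.** For one-player games this follows from (E2) and Lemma 1(ii). We proceed by induction on the number of arcs, and may assume that both players have a choice somewhere.

Split the arcs leaving a white position $v$ into two nonempty groups. This gives two smaller games with saddle points $(\sigma_i,\tau_i)$ and value vectors $\mu_i$, for $i=1,2$. Assume $\mu_1(v)\ge\mu_2(v)$. In the original game $\sigma_1$ guarantees $\mu_1$.

Let Black follow $\tau_i$, where $i$ is the group last used at $v$, and $i=1$ initially. White then faces a one-player game. It consists of the two smaller games, with $\tau_1$ and $\tau_2$ fixed, glued at $v$. Each of its classes lies in one copy, so this game is solvable. A pure stationary strategy started at $v$ stays in one copy, so White obtains at most $\mu_1(v)$ from $v$.

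From another position $u$ of the first copy, a strategy of White therefore earns no more than it would by switching to $\sigma_1$ on reaching $v$. This is at most $\mu_1(u)$.

Hence the value is $\mu_1$, and $\sigma_1$ is uniformly optimal. The symmetric argument gives a uniformly optimal pure stationary strategy for Black. ∎

### 2.3 Risk-sensitive means and potential transformations

Let $r:C\to\mathbb R$ be a local reward function, extended additively to words and to arcs. For a chain $M$ and a real $\beta\ne0$, put
$$Q(v,u)=\sum_{e:\,v\to u}p(e)\,e^{\beta r(e)},\qquad \Lambda_\beta(M)=\frac1\beta\log\rho(Q),$$
where $\rho$ is the spectral radius and $p(e)=1$ at controlled positions. Let $\Lambda_0(M)$ be the mean reward per move. Let $\Lambda_{-\infty}(M)$ and $\Lambda_{+\infty}(M)$ be the least and the greatest mean reward per move of a cycle. Finally, put $\phi_\beta(s)=(e^{\beta s}-1)/\beta$ and $\phi_0(s)=s$.

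We use three standard facts of Perron–Frobenius theory [Sen81, Fri86].

- **(L1)** $\Lambda_\beta(M)$ is continuous and nondecreasing in $\beta\in[-\infty,+\infty]$.
- **(L2)** For finite $\beta$, it is a real-analytic function of the positive transition probabilities.
- **(L3)** Let $\pi$ be the law of the word read until the first return to a fixed position. For finite $\beta$, the sum $\sum_w\pi(w)\phi_\beta(r(w))$ has the sign of $\Lambda_\beta(M)$. It converges absolutely when $\Lambda_\beta(M)=0$.

For a run $v_0,v_1,\dots$, let $S_n$ be the reward of the first $n$ moves. The next lemma supplies a potential $\beta^{-1}\log y$. Statements of this kind are classical for multiplicative decision processes [Vei69, Rot84].

**Lemma 3.** *Let $K$ be a strongly connected arena and let $0<\beta<\infty$.*

*(i) If $\Lambda_\beta<0$ on all classes, there are $\varepsilon>0$ and $y:V\to(0,\infty)$ such that $y(v_n)e^{\beta(S_n+\varepsilon n)}$ is a supermartingale for every run.*

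*(ii) If $\Lambda_\beta>0$ on all classes, there are $\varepsilon>0$ and $y:V\to(0,\infty)$ such that $y(v_n)e^{\beta(S_n-\varepsilon n)}$ is a submartingale for every run.*

**Proof.** (i) Let $Q_\tau$ be the matrix of a pure stationary strategy $\tau$. By (E3), each strongly connected component of $\tau$ that has an arc lies in a class. Hence $\rho(Q_\tau)<1$. Choose $\lambda=e^{\beta\varepsilon}>1$ with $\rho(\lambda Q_\tau)<1$ for all $\tau$.

Among the positive vectors $(I-\lambda Q_\tau)^{-1}\mathbf 1$, let $y$ have the largest sum of entries. Then $y\ge\mathbf 1+\lambda Q_\tau y$ for every $\tau$, since otherwise switching one arc would increase the vector. This gives the supermartingale inequality.

(ii) Choose $\lambda=e^{\beta\varepsilon}>1$ smaller than the spectral radius of every class. Let $Fy=\min_\tau Q_\tau y$, coordinatewise, and define
$$y_0=\mathbf 1,\qquad y_{n+1}=\min(y_n,\;Fy_n/\lambda).$$
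These positive vectors decrease to a limit $y$ with $Fy\ge\lambda y$. It remains to show that $Z=\{v:y(v)=0\}$ is empty.

Once the coordinate $v$ has decreased, we have $y_n(v)=(Fy_j)(v)/\lambda$ for some $j<n$, and so $(Fy_n)(v)\le\lambda y_n(v)$. For $v\in Z$ this holds for all large $n$, and both sides tend to $0$. Thus every successor of a random position of $Z$ lies in $Z$. For large $n$, the minimizing arcs at the controlled positions of $Z$ also end in $Z$.

If $Z\neq\emptyset$, these arcs contain a class whose matrix satisfies $Qy_n\le\lambda y_n$. Then $\rho(Q)\le\lambda$, a contradiction. ∎

Let $K$ satisfy one of the two assumptions of Lemma 3, and let $R\ge\max_e|r(e)|$. Given $L>D\ge0$, cut a run into consecutive *blocks with shift $D$*. A block ends as soon as its reward leaves the interval $(D-L,D+L)$, or when it has made $\lceil2L/\varepsilon\rceil$ moves.

There are finitely many possible blocks, and their rewards lie in $[D-L-R,\,D+L+R]$. For large $L$, every block has a nonzero reward or contains a cycle, so its label is nonempty.

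**Lemma 4.** *Fix $K$, $\beta$ and $D$. There is a constant $A\geq 1$ such that, for all large $L$, the reward $S$ of a block satisfies the following, conditionally on the preceding blocks:*
$$\Pr[S>D-L]\le Ae^{-\beta L}\ \text{ in case (i)},\qquad \Pr[S\ge D+L]\ge e^{-\beta L}/A\ \text{ in case (ii)}.$$

**Proof.** Let $T$ be the number of moves in the block, and let $\kappa=\max y/\min y$.

In case (i), optional stopping gives $\mathbb E\,e^{\beta(S+\varepsilon T)}\le\kappa$. If $S>D-L$, then either $S\ge D+L$ or $\varepsilon T\ge2L$. In both cases $S+\varepsilon T\ge D+L$, and Markov's inequality applies.

In case (ii), $S<D+L$ similarly implies $S-\varepsilon T\le D-L$. Hence
$$1/\kappa\le\mathbb E\,e^{\beta(S-\varepsilon T)}\le\Pr[S\ge D+L]\,e^{\beta(D+L+R)}+e^{\beta(D-L)}.$$
The last term tends to $0$ as $L\to\infty$. ∎

## 3 Payoffs that pass the one-coin test

In this section $f$ satisfies (T1) and passes the one-coin test. By Lemma 1(i), all arenas covered by the test are bracketed.

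The set $\{f(w):w\in C^+\}$ is countable. Fix a countable dense set $\Theta\subset\mathbb R$ disjoint from it. In Sections 3.1 and 3.2 we also fix $\theta\in\Theta$. A nonempty word or a chain is *good* if its value exceeds $\theta$, and *bad* otherwise.

### 3.1 Finding the local rewards

Words have the following three properties.

- **(W1)** A word and its cyclic shifts are all good or all bad.
- **(W2)** A product of good words is good, and a product of bad words is bad.
- **(W3)** For large $n$, the word $u^nv$ is good if and only if $u$ is good.

The first follows from prefix-independence. The second follows by bracketing an arena with one controlled position and two loops; compare [Koz22]. The third follows from (T1), since $\theta\ne f(u)$.

**Lemma 5.** *There is $r:C\to\mathbb R$ with $r(w)>0$ for every good word and $r(w)<0$ for every bad word.*

**Proof.** If all words are good, or all are bad, take $r\equiv1$ or $r\equiv-1$. Otherwise fix a good word $a$ and a bad word $b$.

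For a good word $w$, let $\ell(w)$ be the largest $m\ge0$ such that $wb^m$ is good. It is finite by (W1) and (W3). By (W2), $wb^m$ is good exactly when $m\le\ell(w)$. Since $uvb^{i+j}$ is a cyclic shift of $(b^iu)(vb^j)$, good words satisfy
$$\ell(u)+\ell(v)\le\ell(uv)\le\ell(u)+\ell(v)+1.\tag{1}$$
Hence $r(w)=\lim_n\ell(w^n)/n$ exists, and $\ell(w)\le r(w)\le\ell(w)+1$. Also $r(w)>0$, because $w^nb$ is good for some $n$.

We show that $r$ is additive on good words. Write $x\preceq y$ if, for every $z\in C^*$, the word $yz$ is good whenever $xz$ is. This preorder is total. Otherwise there would be $z,z'$ with $xz,\,yz'$ good and $yz,\,xz'$ bad. Then $xzyz'$ would be good, while its cyclic shift $(zy)(z'x)$ would be bad.

By (W1), if $x\preceq y$, then replacing a factor $x$ by $y$ keeps a word good. Let $u,v$ be good. If $uv\preceq vu$, repeated replacements give
$$u^nv^n\preceq(uv)^n\preceq v^nu^n.$$
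Otherwise the reverse relations hold. In both cases $\ell((uv)^n)$ lies between $\ell(u^nv^n)$ and $\ell(v^nu^n)$. Dividing by $n$ and using (1), we get $r(uv)=r(u)+r(v)$.

For an arbitrary word $w$, put $r(w)=r(a^nw)-nr(a)$, where $n$ is so large that $a^nw$ is good. This does not depend on $n$, and it extends the previous definition. Splitting $a^nwa^n$ in two ways shows that $r(a^nw)=r(wa^n)$. For all words $u,v$ and large $n$ we then have
$$r(a^nu)+r(va^n)=r(a^nuva^n)=r(a^nuv)+nr(a).$$
So $r$ is additive on all words.

Finally, let $w$ be bad. By (W2), $\ell(wa^n)\le\ell(a^n)$, and hence $r(w)\le1$. Applying this to the powers of $w$ gives $r(w)\le0$. Since $w^ja$ is bad for some $j$, we also have $jr(w)+r(a)\le0$. Therefore $r(w)<0$. ∎

From now on, $\Lambda_\beta$ refers to these rewards.

**Lemma 6.** *Suppose that both good and bad words exist. There is $D_0>0$ with the following property. If $[t;u',v']$ is good, $r(u)\ge r(u')+D_0$ and $r(v)\ge r(v')+D_0$, then $[t;u,v]$ is good.*

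**Proof.** Take $a,b$ as above and $D_0>\max(r(a),-r(b))$. Some power $z$ of $a$ or of $b$, possibly empty, satisfies $-r(u)<r(z)<-r(u')$. Thus $zu$ is good and $u'z$ is bad.

View $[t;u',v']$ as a random position with two loops. At the end of the arc $u'$ insert a controlled position. Give it a loop labelled $zu$, and an arc with empty label to the random position. Both classes of this arena are good, and the arena is bracketed. The run that takes the new loop exactly once on every passage spells $[t;u'zu,v']$. So this coin is good.

If $[t;u,v']$ were bad, we could in the same way insert the bad loop $u'z$ at the beginning of the arc $u$. This would show that $[t;u'zu,v']$ is bad. Hence $[t;u,v']$ is good. The same argument now replaces $v'$ by $v$. ∎

### 3.2 Simulating an arena by one coin

Define two sets of exponents $\beta\in[-\infty,+\infty]$.

- $\beta\in I^+$ if, in every strongly connected arena with $\Lambda_\beta>0$ on all classes, every run has $f>\theta$ a.s.
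- $\beta\in I^-$ if, in every strongly connected arena with $\Lambda_\beta<0$ on all classes, every run has $f\le\theta$ a.s.

These arenas may have any number of random positions. The following is the main step of the proof.

**Proposition 1.** $I^+\cap I^-\ne\emptyset$.

**Proof.** First, $-\infty\in I^+$. Indeed, if $\Lambda_{-\infty}>0$ on all classes, then by (E3) all simple cycles are good. Declare all positions controlled. The resulting arena has no random positions, so it is bracketed, and all its classes are good. Similarly, $+\infty\in I^-$.

Next, both sets are closed. An arena witnessing $\beta\notin I^\pm$ has finitely many classes, so by (L1) it is also a witness for all nearby exponents.

Suppose that the sets are disjoint. Since $[-\infty,+\infty]$ is connected, the complement of their union is a nonempty open set. It contains two finite nonzero exponents $\beta_1<\beta_2$ of the same sign. So there are

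- a strongly connected arena $K$ with $\Lambda_{\beta_1}>0$ on all classes, and a run of $K$ with $\Pr[f\le\theta]>0$;
- a strongly connected arena $K'$ with $\Lambda_{\beta_2}<0$ on all classes, and a run of $K'$ with $\Pr[f>\theta]>0$.

In particular, both good and bad words exist.

Assume first that $0<\beta_1<\beta_2$. Let $R$ bound the absolute rewards of the arcs of both arenas, and put $D=D_0+R$. Cut the run of $K$ into blocks with shift $D$, and the run of $K'$ into blocks with shift $0$. Let $A$ and $A'$ be the constants of Lemma 4. For large $L$ we can choose $t\in(0,1)$ with
$$A'e^{-\beta_2L}\le t\le e^{-\beta_1L}/A.\tag{2}$$

*A bad coin.* Call a block of $K$ *high* if its reward is at least $D+L$. Construct an arena $J$ with one random position and two controlled positions, *heads* and *tails*. The random position moves to them with probabilities $t$ and $1-t$, along arcs with empty labels. From heads there is an arc back to the random position for each possible high block, carrying the label of that block. From tails there is such an arc for each possible block.

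Given the preceding blocks, the next block of the run is high with some probability $q$. By Lemma 4 and (2), $q\ge t$. If the block is high, mark it heads with probability $t/q$, using fresh randomness. In all other cases mark it tails.

Given all earlier blocks and marks, each block is marked heads with probability exactly $t$. The marked blocks therefore form a run of $J$ that spells the same infinite word as the run of $K$. Since $J$ is bracketed and $\Pr[f\le\theta]>0$, it has a bad class. This class is a coin $[t;u,v]$ with
$$r(u)\ge D+L,\qquad r(v)\ge D-L-R.$$

*A good coin.* Call a block of $K'$ *low* if its reward is at most $-L$. By Lemma 4 and (2), the next block is low with conditional probability $q'\ge1-t$. Mark a low block tails with probability $(1-t)/q'$, and mark all remaining blocks heads.

We obtain a run of an arena like $J$, in which tails offers the low blocks and heads offers all blocks. Since $\Pr[f>\theta]>0$, this arena has a good class $[t;u',v']$, with
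$$r(u')\le L+R,\qquad r(v')\le-L.$$

Now $r(u)-r(u')\ge D_0$ and $r(v)-r(v')\ge D_0$. This contradicts Lemma 6.

If $\beta_1<\beta_2<0$, replace $r$ by $-r$. Then $\Lambda_{-\beta_2}>0$ on the classes of $K'$, and $\Lambda_{-\beta_1}<0$ on those of $K$, where $0<-\beta_2<-\beta_1$. The same argument applies with $K$ and $K'$ exchanged, and with good and bad exchanged. Both bracketing and Lemma 6 are invariant under this exchange. ∎

**Remark 1.** Every sufficiently small $t$ satisfies (2) for a suitable large $L$. It is therefore enough to carry out the one-coin test for the probabilities in one sequence tending to zero, such as $t=2^{-j}$.

### 3.3 Ties and the proof of the main theorem

For each $\theta\in\Theta$, fix rewards $r_\theta$ as in Lemma 5 and an exponent $\beta_\theta\in I^+\cap I^-$. Write $\Lambda^\theta$ for the corresponding risk-sensitive mean. Since a chain is its own only class,
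$$\Lambda^\theta(M)>0\ \Rightarrow\ f(M)>\theta,\qquad \Lambda^\theta(M)<0\ \Rightarrow\ f(M)\le\theta.\tag{3}$$
Call $\theta$ a *tie* for $M$ if $\Lambda^\theta(M)=0$. No cycle has reward zero, so a tie requires $\beta_\theta$ to be finite. Call $M$ *regular* if it has at most one tie in $\Theta$.

**Lemma 7.** *A strongly connected arena whose classes are all regular is bracketed.*

**Proof.** Let $m$ be the least value of a class. Only finitely many $\theta\in\Theta$ are ties for some class. For any other $\theta<m$ in $\Theta$, (3) gives $\Lambda^\theta>0$ on all classes. As $\beta_\theta\in I^+$, every run has $f>\theta$ a.s. Letting $\theta\uparrow m$ gives $f\ge m$ a.s. The upper bound follows in the same way from $\beta_\theta\in I^-$. ∎

**Lemma 8.** *Fix the labelled digraph of a chain. For almost all transition probabilities, the chain has no ties.*

**Proof.** Fix $\theta\in\Theta$ with $\beta_\theta$ finite. Choose a simple cycle, and direct every other position along a shortest path to it. As the probabilities tend to this deterministic choice, $\Lambda^\theta$ tends to the mean reward of the cycle, which is not zero. Hence, by (L2), $\Lambda^\theta$ vanishes only on a null set. Finally, $\Theta$ is countable. ∎

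**Lemma 9.** *If $f$ also satisfies (T2), then every chain is regular.*

**Proof.** Suppose that $\theta<\theta'$ are ties for $M$. Put
$$\psi(w)=\phi_{\beta_\theta}(r_\theta(w)),\qquad \psi'(w)=\phi_{\beta_{\theta'}}(r_{\theta'}(w)).$$
These have the signs of $f(w)-\theta$ and $f(w)-\theta'$, respectively. By (L3), both have mean zero under the first-return law $\pi$ of $M$. Hence the sets
$$P=\{w:\pi(w)>0,\ f(w)>\theta'\},\qquad N=\{w:\pi(w)>0,\ f(w)<\theta\}$$
are nonempty.

Take $u\in P$ and $v\in N$. Let $t_0\in(0,1)$ be the zero of $t\psi(u)+(1-t)\psi(v)$, and define $t_0'$ in the same way from $\psi'$. By (3) and (L3),
$$f[t;u,v]\le\theta\ \text{ for }t<t_0,\qquad f[t;u,v]>\theta'\ \text{ for }t>t_0'.$$
So $t_0\le t_0'$, and (T2) excludes equality. The inequality $t_0<t_0'$ is equivalent to
$$0<\frac{\psi(v)}{\psi'(v)}<\frac{\psi(u)}{\psi'(u)}.\tag{4}$$

Let $c=\sup_N\psi/\psi'$. By (4), $0<c\le\inf_P\psi/\psi'$, so $\psi\ge c\psi'$ on $P\cup N$. By (4) again, this inequality is strict for at least one word. On the rest of the support of $\pi$ we have $\psi>0>\psi'$. Thus $\psi-c\psi'$ has positive mean under $\pi$, a contradiction. ∎

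**Proof of Theorem 1.** By Lemmas 7 and 2, every game whose classes are all regular is solvable. A game has finitely many classes, and their digraphs do not depend on the probabilities. So part 1 follows from Lemma 8, and part 2 follows from Lemma 9. ∎

**Proof of Corollary 1.** Let $f$ and $g$ be the two payoffs. They agree on words, as the coins $[t;u,u]$ show. We can therefore use the same $\Theta$ and the same $r_\theta$ for both.

Fix $\theta$. If all words are good, or all are bad, the sign of $\Lambda^\theta$ does not depend on the exponent. Otherwise take a good word $a$ and a bad word $b$, and suppose that the exponents of $f$ and $g$ differ. Choose a finite $\gamma$ strictly between them, and $t$ such that $\Lambda_\gamma[t;a,b]=0$. For this coin $\Lambda_\beta$ is strictly increasing in $\beta$. By (3), the coin is good for one payoff and bad for the other, a contradiction.

Hence $\Lambda^\theta$ has the same sign for both payoffs. By (3) and Lemma 9,
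$$f(M)=\sup\{\theta\in\Theta:\Lambda^\theta(M)>0\}=g(M)$$
for every chain $M$. So each pair of pure stationary strategies yields the same expected payoff under $f$ and $g$. Both payoffs are positional, so the values coincide. ∎

## 4 Lower bounds on the number of random positions

### 4.1 Deleting a set of sequences

For an objective, call a class *won* if its value is $1$, and *lost* otherwise. Two of our examples are obtained from a positional objective by deleting sequences that few random positions cannot produce.

**Lemma 10.** *Let $\Omega$ be a positional objective, and let $X\subseteq\Omega$ be Borel and prefix-independent. Suppose that $X$ has probability zero for every run of every strongly connected arena that has at most $k$ random positions and whose classes are all won for $\Omega$. Then $\Omega\setminus X$ is $k$-positional.*

**Proof.** Applying the assumption to chains, we see that the two objectives agree on all chains with at most $k$ random positions.

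A strongly connected arena with at most $k$ random positions is bracketed for $\Omega$, by Lemma 1(i). It is also bracketed for $\Omega\setminus X$. Indeed, if all its classes are lost, then $\Omega$ has probability zero. If all are won, then $\Omega$ has probability one and $X$ has probability zero.

By Lemma 1(ii), the one-player games with at most $k$ random positions are solvable for both objectives, and hence have the same values for both. Now take a pure stationary saddle point for $\Omega$ in a game with at most $k$ random positions. Fixing either of its strategies leaves such a one-player game. So it is also a saddle point for $\Omega\setminus X$. ∎

### 4.2 A strict hierarchy

Let $C=\{-1,0,1\}$, and regard the colors as rewards. Let $\Omega$ consist of the sequences that have infinitely many nonzero terms and whose factors (blocks of consecutive terms) have sums bounded from below.

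By subdividing arcs, we may assume that every label has at most one letter. A chain is won for $\Omega$ exactly when it has a nonzero arc and no negative cycle. Indeed, a negative cycle is a.s. traversed arbitrarily many times in a row.

**Lemma 11.** *The objective $\Omega$ is positional.*

**Proof.** By Lemma 2, it is enough to show that every strongly connected arena $K$ is bracketed.

Suppose that all classes are won. By (E3) there is no negative cycle, and by (E2) every end component has a nonzero arc. By (E1), every run lies in $\Omega$ a.s.

Next suppose that some run lies in $\Omega$ with positive probability. We must find a won class. The *drawdown* $d_n=\max_{i\le n}S_i-S_n$ evolves by the rule $d\mapsto\max(0,d-r(e))$, and it is bounded on $\Omega$. For some $d^*$, with positive probability the run lies in $\Omega$ and its drawdown never exceeds $d^*$.

Consider the finite arena of pairs $(v,d)$ with $d\le d^*$, together with an absorbing position for overflow. By (E1), it has an end component $\tilde K$ that consists of pairs and contains a nonzero arc.

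For each position $v$ occurring in $\tilde K$, let $\delta(v)$ be the largest drawdown paired with it. Keep at $v$ the arcs that $\tilde K$ has at $(v,\delta(v))$. A kept arc $e$ from $v$ to $u$ satisfies
$$\delta(u)\ge\delta(v)-r(e),$$
so the kept arcs form no negative cycle. Let $Z$ be a strongly connected component of the kept arcs that no kept arc leaves. It is an end component of $K$.

If all arcs of $Z$ had reward zero, then $\delta$ would be constant on $Z$. The pairs $(v,\delta(v))$ with $v\in Z$ would then be closed in $\tilde K$, and so would make up all of $\tilde K$. This is impossible, as $\tilde K$ has a nonzero arc. Hence $Z$ has a nonzero arc. By (E3), that arc lies in a class inside $Z$, and this class is won. ∎

Call $h$ a *plateau* of a sequence if the sequence has arbitrarily long stretches of zeros during which its partial sum equals $h$. Let $X_k$ consist of the sequences in $\Omega$ that have

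- bounded partial sums,
- at least $k+1$ plateaus, and
- infinitely many occurrences of the factor $(1,-1)$.

This set is Borel and prefix-independent.

**Proof of Theorem 2.** We take the objective $\Omega\setminus X_k$. On a coin, each of the properties defining $\Omega$ and $X_k$ holds a.s. or fails a.s., depending only on the two words. So (T2) holds.

To apply Lemma 10, let $K$ be a strongly connected arena with at most $k$ random positions, all of whose classes are won for $\Omega$. It has no negative cycle. Hence there is an integer potential $x$ such that
$$r_x(e)=r(e)+x(v)-x(u)\ge0$$
for every arc $e$ from $v$ to $u$.

Consider a play in $\Omega$ with bounded partial sums. It eventually uses only arcs with $r_x=0$, and from then on $S_n-x(v_n)$ equals a constant $c$. Let $h$ be a plateau. A late and long stretch of zeros at height $h$ contains a simple cycle all of whose arcs have reward zero. This cycle passes through a random position, since otherwise it would be a lost class. That position has potential $h-c$.

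Distinct plateaus thus require distinct random positions, so there are at most $k$ plateaus and the play is not in $X_k$. By Lemmas 10 and 11, $\Omega\setminus X_k$ is $k$-positional.

Now consider the following game, with one black position $o$ and random positions $z_1,\dots,z_{k+1}$.

- At $o$ there is a loop labelled $(1,-1)$.
- For each $j$, there is an arc from $o$ to $z_j$, labelled by $j$ ones followed by a zero.
- At $z_j$ there is a loop labelled $0$, and an arc to $o$ labelled by $j$ minus ones.

The probabilities are arbitrary. Every pure stationary strategy produces a sequence in $\Omega$ a.s. If it uses the loop at $o$, there is no plateau. If it does not, the factor $(1,-1)$ never occurs. So White wins a.s. against all pure stationary strategies.

If Black instead uses the $k+2$ arcs at $o$ in cyclic order, the sequence lies in $X_k$ a.s., and White wins with probability zero. Hence this game is not solvable. ∎

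**Remark 2.** The same proof works if $X_k$ is replaced by its subset on which the frequency of $0$ does not converge. Black still wins the last game a.s., by alternating ever longer phases of looping and cycling. No finite-memory strategy wins with positive probability, since frequencies converge a.s. in a finite Markov chain. One additional random position can therefore raise the required memory from none to infinite.

### 4.3 The assumptions of the main theorem

In this subsection the colors are real numbers, and $s_n$ is the sum of the first $n$ letters of a sequence.

**Proof of Theorem 3, part 1.** Let $C=\{-1,0,1\}$ and $f=\frac12(g_1+g_2)$, where
$$g_1=\liminf_{n}\frac{s_n}n,\qquad g_2=\limsup_{L}\ \limsup_{i}\frac{s_{i+L}-s_i}L.$$
On a periodic sequence, both terms equal its mean. On a coin $[t;u,v]$, the term $g_1$ is continuous in $t$, and $g_2$ is the larger of the means of $u$ and $v$. So $f$ is tame.

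In an arena without random positions, every finite walk decomposes into simple cycles and a path of bounded length. Hence $g_1$ and $g_2$ lie between the least and the greatest mean per letter of a simple cycle, and the arena is bracketed. Lemma 2, applied to the family of simple cycles, shows that $f$ is $0$-positional.

Now let White own one position, with a loop labelled $(1,0)$ and an arc with empty label to a random position. The latter returns with the letter $1$ with probability $t$, and with $-1$ otherwise. The two pure stationary strategies yield $1/2$ and $t$.

Suppose that White goes to the random position with a small probability $\eta>0$ at each visit. Then $g_2=1$ a.s., while $g_1\to1/2$ as $\eta\to0$. So White can approach $3/4$, and the game is not solvable for any $t<3/4$. ∎

**Proof of Theorem 3, part 2.** Let $C=\{1,\sqrt2,-\sqrt3\}$. These numbers are linearly independent over $\mathbb Q$. Put
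$$\Omega=\{\liminf s_n/n\ge0\},$$
and let $X$ consist of the sequences for which $s_n/n\to0$ but the frequency of the letter $1$ does not converge. No nonempty word has sum zero, and no periodic sequence lies in $X$. So $\Omega\setminus X$ satisfies (T1).

We use the following standard fact [Der70]. Almost surely, every limit point of the arc frequencies of a run is a convex combination of the stationary arc frequencies of classes. It shows that all arenas are bracketed for $\Omega$. By Lemma 2, $\Omega$ is positional.

Let $K$ be a strongly connected arena with at most one random position, all of whose classes have nonnegative mean. On the event $s_n/n\to0$, only classes of mean zero enter these convex combinations. A simple cycle without a random position is a class, so it has positive reward. Hence a class of mean zero contains the random position $z$, and paths of least reward to $z$ exist.

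After each arc leaving $z$, a class of mean zero must return along a path of least reward. Otherwise a tree of such paths would give a class of negative mean. By linear independence, paths of equal reward contain each letter equally often. All classes of mean zero therefore have the same letter frequencies, and $X$ has probability zero. By Lemma 10, $\Omega\setminus X$ is $1$-positional.

Finally, let Black own one position, with arcs of empty label to two random positions. The first returns with $1$ or $-\sqrt3$, and the second with $\sqrt2$ or $-\sqrt3$. Choose the probabilities so that both expected rewards are zero. White wins a.s. against both pure stationary strategies. If Black alternates between the two positions in sufficiently fast-growing phases, the sequence lies in $X$ a.s. So this game is not solvable. ∎
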